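# Order-Optimal Bounds on the Silent Time Tolerated by Small-Gain Gradient-Driven Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhai, Yuan and Su showed that consensus-based gradient play finds the Nash equilibrium under intermittent communication when the average communication ratio is large enough. This paper determines, up to absolute constants, how far that requirement can be relaxed by redesigning the players' response to their gradients. The estimator is kept. Each player may run any smooth, time-invariant system of finite order whose only input is its estimated partial gradient. These systems are designed for a class of games and operated at small gain. The class consists of the $\beta$-strongly monotone games with $N\ge3$ players, $\alpha$-Lipschitz partial gradients ($\alpha\ge2\beta$), and a Jacobian whose skew part has norm at most $\chi\le L:=\alpha\sqrt N$. On every strongly connected digraph, the largest tolerable fraction of silent time is of order $\beta/\sqrt{L(\beta+\chi)}$. Thus no such dynamics beats gradient play by more than a constant factor in general games, while momentum raises the fraction from order $\beta/L$ to the optimal order $\sqrt{\beta/L}$ in potential games. The lower bound uses only quadratic games and periodic schedules.

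**Keywords:** Nash equilibrium seeking, Intermittent communication, Average communication ratio, Lower bounds

## 1 Introduction

Players in a networked game often learn each other's actions only through their neighbors. A standard design, due to Ye and Hu [2], combines a fast consensus estimator with slow gradient play. When communication is interrupted, the players act on outdated estimates, and it matters how much interruption the design can bear.

Zhai, Yuan and Su [1] studied this question with estimates that are frozen during silent time. They proved exponential stability under a condition on the average communication ratio (ACR) alone. Sufficient conditions on the frequency and duration of attacks were given in [3], and for double-integrator players in [4]. Switching networks that are jointly connected over bounded time windows were treated in [5, 6]. In [7], a holding mode that operates during attacks gives maximal resilience.

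Limitations of higher-order learning have been studied under perfect information [8, 9]. In optimization, Tannenbaum's gain-margin theory [10] bounds the convergence rate of all linear time-invariant methods [11, 12]. Related bounds are known for games [13] and, under a normalization of time, for differential equations [14]. These results concern stability or speed with current gradients. They do not bound the ACR, which is unaffected by a rescaling of time.

Two questions therefore remain.

1) Is an ACR close to one really needed by the strategy of [1]?

2) Can momentum, derivative action or more elaborate filtering of the gradient remove that need?

This paper answers both in the small-gain regime of [1], for the games and strategies of Section 2. Its contributions are as follows.

1) A lower bound on the ACR is proved for all gradient-driven strategies. They may be nonlinear, of any finite order, and different for different players. The bound holds on every strongly connected digraph.

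2) A strategy with three states per player, besides the estimator, matches the resulting bound on the silent fraction up to an absolute constant. The match is uniform in $\alpha,\beta,\chi,N$ and the graph.

3) Within this class, gradient play is shown to be order-optimal for general games and suboptimal for potential games. For $N\ge4$, the first statement persists when players evaluate their gradients at their true own actions.

Section 2 formulates the problem, Section 3 proves the results, Section 4 applies them to an example from [1], and Section 5 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, $\rho(\cdot)$ the spectral radius, and $\circ$ the entrywise product. The all-ones vector is $\mathbf 1$, and $\mathbf e_i$ is the $i$-th coordinate vector.

## 2 Problem Formulation

### 2.1 Graph Theory

The $N\ge3$ players communicate over a weighted digraph with adjacency matrix $\mathcal A=(a_{ij})$ and Laplacian $\mathcal L$. Here $a_{ij}\ge0$, $a_{ii}=0$, and $a_{ij}>0$ means that $i$ receives from $j$. Put $H_j=\mathcal L+\mathrm{diag}\{a_{1j},\dots,a_{Nj}\}$.

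**Assumption 1.** The digraph is strongly connected.

**Lemma 1.** *Each $-H_j$ is Hurwitz. For every $\eta>0$ there are $\gamma>0$ and vectors $\pi_j=(\pi_{ij})_i\in[1,1+\eta]^N$ such that $H_j\pi_j\ge\gamma\pi_j$ entrywise.*

*Proof.* The matrix $H_j$ is irreducible, its off-diagonal entries are nonpositive, and its row sums $a_{ij}$ are nonnegative and not all zero. It is therefore a nonsingular M-matrix, so $-H_j$ is Hurwitz and $H_j^{-1}\ge0$. Take $\pi_j=\mathbf 1+\tau H_j^{-1}\mathbf 1$ with $\tau>0$ small. Then $H_j\pi_j\ge\tau\mathbf 1\ge\tau\pi_j/(1+\eta)$. ∎

### 2.2 Game Theory

Player $i$ chooses $x_i\in\mathbb R$ to maximize a $C^2$ payoff $f_i(x)$. Write $F_i=-\partial f_i/\partial x_i$ and $F=(F_1,\dots,F_N)^\top$. Fix constants

$$\alpha\ge2\beta>0,\qquad L=\alpha\sqrt N,\qquad 0\le\chi\le L.$$

**Assumption 2.** Each $F_i$ is $\alpha$-Lipschitz.

**Assumption 3.** $\langle F(x)-F(\hat x),x-\hat x\rangle\ge\beta|x-\hat x|^2$ for all $x,\hat x$.

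**Assumption 4.** $\|DF(x)-DF(x)^\top\|\le2\chi$ for all $x$.

Let $\mathcal F_\chi$ be the class of these games. Each has a unique Nash equilibrium $x^*$, the zero of $F$. Assumptions 2 and 3 are those of [1]. Since $F$ is $L$-Lipschitz, Assumption 4 is vacuous for $\chi=L$. For $\chi=0$ it defines the potential games.

A *quadratic game* has $f_i=-\frac12M_{ii}x_i^2-x_i\sum_{j\ne i}M_{ij}x_j$, so that $F(x)=Mx$. The matrices $M$ of the quadratic games in $\mathcal F_\chi$ form a convex set $\mathcal Q$.

### 2.3 Intermittent Communication

A *schedule* is a sequence $0=t_0<s_0<t_1<\cdots$ tending to infinity. Let $\sigma=1$ on the communication windows $[t_m,s_m)$ and $\sigma=0$ otherwise. As in [1], player $i$ holds an estimate $\mathbf y_i=(y_{i1},\dots,y_{iN})^\top$ governed by

$$\dot y_{ij}=-\sigma(t)\Big(\sum_k a_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-x_j)\Big).\tag{1}$$

The errors $\tilde y_j=(y_{ij}-x_j)_i$ satisfy

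$$\dot{\tilde y}_j=-\sigma H_j\tilde y_j-\dot x_j\mathbf 1.\tag{2}$$

**Definition 1.** A schedule has ACR $\vartheta\in(0,1)$ if $\int_0^t\sigma\ge\vartheta t$ for all $t\ge0$.

**Remark 1.** This is the condition used in the proof of [1, Theorem 3]. The definition printed there imposes it on every interval, which would exclude silence altogether. The results below also hold for the elastic version $\int_s^t\sigma\ge\vartheta(t-s)-T_0$, where $T_0$ may depend on the schedule. Indeed, $T_0$ only changes the prefactor in the convergence estimates, and the destabilizing schedules are periodic.

**Definition 2.** A *gradient-driven strategy* for $\mathcal F_\chi$ is a family of systems

$$\dot z_i=\epsilon\,\phi_i(z_i,g_i),\qquad x_i=\psi_i(z_i),\qquad g_i=F_i(\mathbf y_i),\tag{3}$$

where $z_i\in\mathbb R^{n_i}$ and $\phi_i,\psi_i$ are $C^1$. These maps may depend on the graph and on $\alpha,\beta,\chi$, but not on the gain $\epsilon$ or the particular game. Two properties are required.

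- **(S1)** A player with zero gradient can rest at any action. That is, there is a $C^1$ curve $\bar z_i$ with $\phi_i(\bar z_i(a),0)=0$ and $\psi_i(\bar z_i(a))=a$ for all $a\in\mathbb R$.
- **(S2)** With exact gradients $g_i=F_i(x)$, the state $z^*=(\bar z_i(x_i^*))_i$ is locally exponentially stable in every quadratic game of $\mathcal F_\chi$.

The strategy of [1] is gradient play, $\dot x_i=-\epsilon\bar k_ig_i$. The *equilibrium* of (1), (3) always means $z=z^*$, $\mathbf y_i=x^*$.

**Definition 3.** Fix a strategy and $\vartheta\in(0,1)$.

- The ratio $\vartheta$ is *safe* if, for each game in $\mathcal F_\chi$ and all sufficiently small $\epsilon$, the equilibrium is locally exponentially stable under every schedule with ACR $\vartheta$.
- The ratio $\vartheta$ is *defeated* if there is a quadratic game in $\mathcal F_\chi$ such that, for all sufficiently small $\epsilon$, some periodic schedule with ACR $\vartheta$ makes the equilibrium unstable. A period may contain several windows.

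Let $\vartheta^*_\chi$ be the infimum of the ratios that are safe for at least one gradient-driven strategy.

**Remark 2.** The restrictions matter. If the gradient update of [1] is multiplied by $\sigma$, the result is a time change of the algorithm of [2], and every positive ACR suffices. The lower bounds below measure the cost of responding to a frozen gradient in the same way as to a fresh one. They do not apply when the lengths of the silent intervals are bounded before $\epsilon$ is chosen.

## 3 Main Results

This section proves that $1-\vartheta_\chi^*$ has the order of

$$\delta=\frac{\beta}{\sqrt{L(\beta+\chi)}}.$$

Attainable ratios are derived first. A construction of destabilizing schedules follows, and then the lower bounds.

### 3.1 Attainable Communication Ratios

A prime denotes $\epsilon^{-1}d/dt$. Consider the strategies

$$x_i'=-g_i,\tag{4a}$$

$$x_i'=u_i-x_i,\qquad u_i'=x_i-u_i-g_i/\beta,\tag{4b}$$

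$$x_i'=u_i-x_i,\qquad u_i'=\xi_i-u_i-g_i/\nu,\qquad \xi_i'=k(u_i-\xi_i),\tag{4c}$$

where $\nu=\beta+4\chi$ and $k=1/12$.

**Theorem 1.** *Under Assumptions 1–4, the ratio $\vartheta$ is safe*

- *for (4a) if $1-\vartheta<\beta/(\beta+2L)$;*
- *for (4b) if $\chi=0$ and $1-\vartheta\le\frac13\sqrt{\beta/L}$;*
- *for (4c) if $1-\vartheta\le\delta/700$.*

*In each case the exponential stability is global.*

*Proof.* **Step 1: a common criterion.** Let $\Delta=g-F(x)$. Suppose that a $C^1$ function $W(z)$ lies between two positive multiples of $|z-z^*|^2$ and satisfies

$$\tfrac12W'\le-\mu W+b\sqrt W|\Delta|,\qquad |x'|\le c\sqrt W+c_0|\Delta|,\tag{5}$$

with $\mu,b,c>0$ and $c_0\ge0$. Taking $\Delta=0$ gives (S2), and (S1) is clear for (4a)–(4c). We claim that $\vartheta$ is safe if

$$1-\vartheta<\frac{\mu}{\mu+r},\qquad r=\sqrt{bcL}+c_0L.\tag{6}$$

Take $\eta\in(0,1)$ and the weights of Lemma 1. Put $d_j=\max_i|y_{ij}-x_j|/\pi_{ij}$, $d^2=\sum_jd_j^2$ and $L_\eta=(1+\eta)L$. Assumption 2 gives $|\Delta|\le L_\eta d$. Evaluate (2) at a maximizing index. Since the off-diagonal entries of $H_j$ are nonpositive, almost everywhere

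$$d_j'\le-\sigma\gamma d_j/\epsilon+|x_j'|.$$

With $Z=(bL_\eta/c)d^2$ and $V=W+Z$, it follows that

$$\tfrac12V'\le-\mu W+2\sqrt{bcL_\eta}\sqrt{WZ}+(c_0L_\eta-\sigma\gamma/\epsilon)Z.$$

The right side is always at most $(1+\eta)rV$. For $\sigma=1$ and small $\epsilon$ it is at most $-(1-\eta)\mu V$. Hence

$$V(t)\le V(0)\exp\big\{-2\epsilon t\,[(1-\eta)\mu\vartheta-(1+\eta)r(1-\vartheta)]\big\}.$$

Under (6) the bracket is positive for small $\eta$, which proves the claim.

**Step 2: strategy (4a).** The function $W=|x-x^*|^2$ satisfies (5) with $(\mu,b,c,c_0)=(\beta,1,L,1)$. Thus $r=2L$.

**Step 3: strategy (4c).** In this step divide $F,g,\Delta$ by $\nu$. Then $F$ is strongly monotone with constant $\beta_0=\beta/\nu\le1$, and $\|DF-DF^\top\|\le\frac12$.

Let $F_\xi(x)=F(x)+x-\xi$, and let $p=p(\xi)$ be its zero. The map $p$ is $C^1$ and $1$-Lipschitz, and $p(x^*)=x^*$. Write

$$e=x-x^*,\qquad v=u-x,\qquad q=u-\xi,\qquad \zeta=x-p,\qquad x_\tau=p+\tau\zeta,$$

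and define

$$\Psi=\int_0^1\langle F_\xi(x_\tau),\zeta\rangle\,d\tau,\qquad V_1=\Psi+\tfrac12|u-p|^2.$$

Since $F_\xi$ is $1$-strongly monotone,

$$\tfrac12|\zeta|^2\le\Psi\le\langle F_\xi(x),\zeta\rangle-\tfrac12|\zeta|^2.\tag{7}$$

In particular $|\zeta|^2+|u-p|^2\le2V_1$ and $|v|^2\le4V_1$.

Differentiate $\Psi$ and compare the integrand with $\partial_\tau\langle F_\xi(x_\tau),x_\tau'\rangle$. This gives

$$\Psi'=\langle F_\xi(x),v\rangle-k\langle q,\zeta\rangle+\int_0^1\big\langle(DF-DF^\top)(x_\tau)\,x_\tau',\zeta\big\rangle\,d\tau.$$

As $|p'|\le k|q|$, the integral is at most $\frac14|\zeta|(|v|+k|q|)$. Moreover $u'=-v-F_\xi(x)-\Delta$ and $u-p=v+\zeta$. Using (7) and $2\langle u-p,v\rangle=|u-p|^2+|v|^2-|\zeta|^2$, we obtain

$$V_1'\le-V_1-\tfrac12|v|^2+k|q|\big(|u-p|+\tfrac54|\zeta|\big)+\tfrac14|\zeta||v|-\langle u-p,\Delta\rangle.\tag{8}$$

The third term is at most $3k|q|\sqrt{V_1}\le\frac14V_1+\frac1{16}|q|^2$. The fourth is at most $\frac14V_1+\frac18|v|^2$.

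Next put $w=(1+k)(e+v)-q$ and

$$V_2=\frac{|w|^2}{2k(1+k)}+\frac{|q|^2}{2(1+k)}-\frac{|v|^2}2.$$

From $w'=-kg$, $q'=-(1+k)q-g$ and $v'=-q-v-g$,

$$V_2'=-\langle g,e\rangle-|q|^2+\langle q,v\rangle+|v|^2\le-\beta_0|e|^2-\tfrac12|q|^2+\tfrac32|v|^2-\langle e,\Delta\rangle.$$

Therefore $W=4V_1+V_2$ satisfies

$$W'\le-\beta_0|e|^2-\tfrac14|q|^2-2V_1-\langle e+4(u-p),\Delta\rangle.$$

The inequalities $|v|^2\le4V_1$ and $|w|^2\le3(1+k)^2(|e|^2+|v|^2+|q|^2)$ give

$$\frac{|w|^2}{2k(1+k)}+\frac{|q|^2}{2(1+k)}+2V_1\le W\le80\big(|e|^2+\tfrac14|q|^2+2V_1\big).\tag{9}$$

Since $(w,q,v)$ are linear coordinates for $z-z^*$ and $F,p$ are Lipschitz, $W$ is comparable to $|z-z^*|^2$. From $e=(w+q)/(1+k)-v$, (9) and the Cauchy–Schwarz inequality,

$$|e+4(u-p)|^2\le\big(2+(4+\sqrt2)^2\big)W\le36W,\qquad |v|^2\le2W.$$

In the original units, (5) thus holds with $(\mu,b,c,c_0)=(\beta/(160\nu),\,3/\nu,\,\sqrt2,\,0)$. Consequently

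$$\frac{\mu}{\mu+r}\ge\frac{\beta}{\beta+330\sqrt{L\nu}}\ge\frac{\delta}{662}.$$

**Step 4: strategy (4b).** Repeat the derivation of (8) with $F/\beta$ in place of $F_\xi$, $\Delta/\beta$ in place of $\Delta$, and the constant point $p=x^*$. The third and fourth terms are now absent. So $W=V_1$ satisfies (5) with $(\mu,b,c,c_0)=(\frac12,\,1/(\sqrt2\beta),\,2,\,0)$. Since $L/\beta\ge2\sqrt3$,

$$\frac\mu{\mu+r}\ge\frac1{1+2.4\sqrt{L/\beta}}>\frac13\sqrt{\beta/L}.\qquad∎$$

**Remark 3.** The proof in [1] gives a decay rate of order $\epsilon$ and a growth rate of order $\sqrt\epsilon$, once $\lambda_{\min}(\Gamma_1)$ in its equation (16) is read as $\lambda_{\max}(\Gamma_2)$. The silent fraction certified there therefore depends on the graph and vanishes with $\epsilon$. The fractions in Theorem 1 depend on neither, although the admissible range of $\epsilon$ depends on the graph.

Strategy (4b) is Polyak's heavy ball [15], with the Lyapunov function of [16]. Strategy (4c) runs it inside a proximal-point flow in the spirit of [17]. A factor analogous to $1/\delta$ appears in the gradient complexity of minimax problems [18].

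### 3.2 Destabilizing Schedules

Fix a gradient-driven strategy. In a quadratic game $x^*=0$, so the linearization of player $i$ at the equilibrium does not depend on $M$. Write it as

$$z_i'=A_iz_i-b_ig_i,\qquad x_i=c_i^\top z_i,$$

and let $A,B,C$ be the corresponding block-diagonal matrices. By (S2), $E_M=A-BMC$ is Hurwitz for all $M\in\mathcal Q$. Define

$$K_i(s)=c_i^\top(sI-A_i)^{-1}b_i,\qquad G_i(s)=\frac{K_i(s)}{1+\beta K_i(s)}=c_i^\top(sI-A_i+\beta b_ic_i^\top)^{-1}b_i.$$

Differentiating (S1) gives a vector $\hat z$ with $A_i\hat z=0$ and $c_i^\top\hat z=1$. Then $(-A_i+\beta b_ic_i^\top)\hat z=\beta b_i$, so

$$G_i(0)=1/\beta.\tag{10}$$

To prove instability it suffices to find a Floquet multiplier of the linearization outside the closed unit disc. By the Kalman decomposition, the closed loop formed from minimal realizations of the $K_i$ is a diagonal block of a block-triangular form of the full closed loop. We therefore assume that each $(A_i,b_i,c_i)$ is minimal. By (10) each has positive dimension. Let $n$ be the total dimension.

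The *decay rate* of a Hurwitz matrix is minus the largest real part of its eigenvalues. Let $\mu(M)$ be that of $E_M$, and put

$$\Phi(h)=\int_0^he^{At}\,dt,\qquad U_M(h)=I+\Phi(h)E_M.$$

The matrix $U_M(h)$ propagates $z$ across a silence of length $h/\epsilon$ that begins with exact estimates.

The next lemma shows that a schedule can combine the fastest growth with the slowest decay, even when they occur in different modes of the game.

**Lemma 2.** *Let $M\in\mathcal Q$, let $R=U_M(h_1)\cdots U_M(h_l)$ with all $h_i>0$, and put $h=\sum_ih_i$. If*

$$\rho(R)>\exp\Big(\frac{\vartheta}{1-\vartheta}\,\mu(M)h\Big),\tag{11}$$

*then $\vartheta$ is defeated. The matrix of the defeating game can be taken arbitrarily close to $M$.*

*Proof.* **Step 1: a generic game.** Let $J_M=B(M\circ\mathcal A)C$. We first arrange that $E_M$ and $J_M$ generate the algebra $\mathbb R^{n\times n}$.

Write $K_i=p_i/q_i$ with $p_i,q_i$ coprime and $q_i$ monic. The characteristic polynomial of $E_i=A_i-d_ib_ic_i^\top$ is $q_i+d_ip_i$, so a given number is an eigenvalue for at most one value of $d_i$. We can therefore choose $d_i\in(\beta,\alpha)$ such that the $E_i$ have pairwise disjoint spectra. Put $D=\mathrm{diag}\{d_i\}$.

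The projections onto the players' blocks are then polynomials in $E_D$. Whenever $a_{ij}>0$, the algebra generated by $E_D$ and $B\mathcal AC$ contains all the matrices $E_i^{m}b_ic_j^\top E_j^{m'}$, placed in block $(i,j)$. By minimality they span that block. Products along directed walks give every block, by Assumption 1.

A pair generates the algebra exactly when some $n^2$ words in it have nonzero determinant. Hence, for small $\tau>0$, the symmetric matrix $M^\circ=D+\tau\mathbf 1\mathbf 1^\top\in\mathcal Q$ gives a generating pair, since $J_{M^\circ}=\tau B\mathcal AC$. Along the segment from $M$ to $M^\circ$, the corresponding determinant is a nonzero polynomial. So all but finitely many points of the segment give generating pairs. As (11) is an open condition, we may replace $M$ by such a point.

**Step 2: the small-gain limit.** Consider three kinds of pieces.

- A silence of length $h/\epsilon$. Its transition matrix does not depend on $\epsilon$.
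- A *short window* of fixed length $\tau$. As $\epsilon\to0$, it fixes $z$ and maps $\tilde y_j$ to $e^{-\tau H_j}\tilde y_j$.
- A *long window* of length $T/\epsilon+\epsilon^{-1/2}$, where $T\ge0$. As $\epsilon\to0$, it maps $(z,\tilde y)$ to $(e^{E_MT}z,0)$.

To verify the last limit, note that during a window

$$\dot z=\epsilon E_Mz+\epsilon\,O(|\tilde y|),\qquad \dot{\tilde y}_j=-H_j\tilde y_j+\epsilon\,O(|z|+|\tilde y|).$$

By Lemma 1 and Gronwall's inequality, solutions with unit initial data stay bounded for times $O(1/\epsilon)$. Thus $|\tilde y(t)|=O(e^{-\gamma_0t}+\epsilon)$ for some $\gamma_0>0$, and $z(t)=e^{\epsilon tE_M}z(0)+O(\epsilon)$.

A *pattern* is a finite list of pieces ending in a long window. Its limiting transition matrix leaves the subspace $\tilde y=0$ invariant. The restrictions to this subspace form a semigroup $\mathcal S\subset\mathbb R^{n\times n}$, which contains all $e^{E_MT}$ and all $U_M(h)$. Its linear span is an algebra containing $I$ and $E_M$, and hence $E_M^{-1}$.

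Now take a silence with parameter $h_a$, a short window of length $\tau$, a silence with parameter $h_b$, and a long window with $T=0$. Let $x^0$ and $x^1$ be the actions before and after the first silence, and put $P_{ij}(\tau)=(e^{-\tau H_j}\mathbf 1)_i$. After the short window,

$$g=Mx^1-(M\circ P(\tau))(x^1-x^0).$$

This pattern therefore yields

$$U_M(h_b)U_M(h_a)+\Phi(h_b)B\,(M\circ P(\tau))\,C\Phi(h_a)E_M\in\mathcal S.$$

The second summand lies in the span of $\mathcal S$. Divide it by $h_ah_b$, let $h_a,h_b\to0$, and differentiate at $\tau=0$. Since $\frac{dP}{d\tau}(0)=-\mathcal A$, the span contains $J_ME_M$, and hence $J_M$. By Step 1, $\mathcal S$ contains a basis $X_1,\dots,X_{n^2}$ of $\mathbb R^{n\times n}$.

**Step 3: the schedule.** There is $c>0$ such that, for all matrices $Y,Y'$,

$$\max_{i,j}|\mathrm{tr}(X_iYX_jY')|\ge c\|Y\|\|Y'\|.\tag{12}$$

Indeed, if $X_i,X_j$ are replaced by matrix units, these traces are all the products of an entry of $Y$ with an entry of $Y'$. A change of basis costs only a constant.

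By (11), choose $\theta>\vartheta/(1-\vartheta)$ with $\rho(R)e^{-\theta\mu(M)h}>1$. Put $T=\theta mh$. By (12), for each $m$ there are $i,j$ such that

$$\rho\big(X_iR^mX_je^{E_MT}\big)\ge\frac cn\big(\rho(R)e^{-\theta\mu(M)h}\big)^m.$$

This product comes from a pattern whose first piece is a long window. As $\epsilon\to0$, that window occupies a fraction $\theta mh/(\theta mh+mh+O(1))$ of the pattern, where $O(1)$ is bounded in $m$.

Fix $m$ so large that this fraction exceeds $\vartheta$ and the spectral radius exceeds one. Repeat the pattern periodically, merging adjacent windows. For all small $\epsilon$, the schedule has ACR $\vartheta$ and a Floquet multiplier outside the closed unit disc. ∎

**Remark 4.** If all players use the same dynamics, $U_M(h)$ and $e^{E_MT}$ commute with $M\otimes I$, so they cannot move error between eigenspaces of $M$. Short windows can, because estimates of neighbors are refreshed before the other estimates. Using irreducibility to connect matrix products is a standard idea in joint spectral radius theory [19].

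For the next two results, put

$$n_0=\lfloor N/3\rfloor\ge N/5,\qquad \Lambda=L/5.$$

Then $\beta+\Lambda/\sqrt{n_0}\le\alpha$. For a group $I_k$ of $n_0$ players, let $\mathbf u_k=n_0^{-1/2}\sum_{i\in I_k}\mathbf e_i$.

**Corollary 1.** *For gradient play $\dot x_i=-\epsilon\bar k_ig_i$ with any $\bar k_i>0$, every $\vartheta$ with $1-\vartheta\ge20\beta/L$ is defeated, already in $\mathcal F_0$.*

*Proof.* Here $A=0$, $B=\mathrm{diag}\{\bar k_i\}$ and $C=I$. Let $I_1$ consist of the $n_0$ players with the largest gains, and let $k_0$ be the least of these gains. Take $M=\beta I+\Lambda\mathbf u_1\mathbf u_1^\top$.

A player outside $I_1$ shows that $\mu(M)\le k_0\beta$. The largest eigenvalue $\lambda$ of $BM$ is at least $k_0\Lambda$. For $h=4/\lambda$, the matrix $U_M(h)=I-hBM$ has the eigenvalue $-3$, while the right side of (11) is at most $e$. ∎

### 3.3 A Lower Bound for Strategies of Arbitrary Order

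The following lemma makes the bound independent of the order of the strategy. It is a form of the classical gain-margin argument [10].

**Lemma 3.**

*(i) Let $X_t$, $0\le t\le1$, be a continuous family of square matrices with $\rho(X_t)\le\varrho$, where $\varrho>0$. Suppose that, for each $w$, $\det(I-wX_t)$ is a polynomial in $t$ of degree at most $m$, where $m\ge1$. Then $|\mathrm{tr}X_1-\mathrm{tr}X_0|\le4m\varrho$.*

*(ii) Let $\Gamma$ be holomorphic on $\mathrm{Re}\,s>-\mu$ and real on the real axis. Suppose that $1+t\Gamma$ has no zero there for any $t\in[0,1]$. Then $(s+\mu)^2(1+\Gamma(s))$ is positive and nondecreasing on $(-\mu,\infty)$.*

*Proof.* (i) For $|w|<1/\varrho$, let $\ell_t(w)=\sum\log(1-w\lambda)$, summed over the eigenvalues of $X_t$ with the principal branch. This is a logarithm of $\det(I-wX_t)$ that is continuous in $t$ and holomorphic in $w$.

For fixed $w$, the determinant has at most $m$ roots in $t$, and none lies in $[0,1]$. From each root, the segment $[0,1]$ subtends an angle less than $\pi$. Hence $|\mathrm{Im}(\ell_1-\ell_0)|<m\pi$.

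So $\exp((\ell_1-\ell_0)/(2m))$ has positive real part and equals $1$ at the origin. By Carathéodory's inequality, its derivative there has modulus at most $2\varrho$. That derivative is $(\mathrm{tr}X_0-\mathrm{tr}X_1)/(2m)$.

(ii) The function $1+\Gamma$ omits $(-\infty,0]$, so $\varphi=\mathrm{Re}\sqrt{1+\Gamma}$ is positive and harmonic. Harnack's inequality in the half-plane gives $(s_2+\mu)\varphi(s_2)\ge(s_1+\mu)\varphi(s_1)$ for real $s_2\ge s_1>-\mu$. Squaring proves the claim. ∎

**Theorem 2.** *Let Assumption 1 hold. For every gradient-driven strategy for $\mathcal F_\chi$, a ratio $\vartheta\in(0,1)$ is defeated whenever*

$$1-\vartheta>\min\big\{92\,\delta,\ 14\sqrt{\beta/L}\big\}.$$

*Proof.* Suppose that $\vartheta$ is not defeated.

**Step 1: one group grows and two groups decay.** Choose disjoint groups $I_1,I_2,I_3$ of size $n_0$. Let $\mathcal P_k$ consist of the matrices $t\Lambda vv^\top$, where $t\in[0,1]$ and $v$ is either $\mathbf u_k$ or $\mathbf e_i/\sqrt{n_0}$ with $i\in I_k$.

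For $S\in\mathcal P_k$, let $U^{(k)}_S(h)$ be the diagonal block of $U_{\beta I+S}(h)$ belonging to $I_k$. Put

$$r_k=\sup_{S\in\mathcal P_k,\ h>0}\ \frac1h\log\rho\big(U_S^{(k)}(h)\big),$$

and number the groups so that $r_1$ is the largest. With $\omega=\chi/5$, define

$$\mathcal P_0=\big\{\sqrt t\,\omega(\mathbf u_2\mathbf u_3^\top-\mathbf u_3\mathbf u_2^\top):0\le t\le1\big\}.$$

Let $\mu$ be the least decay rate of the block of $E_{\beta I+S'}$ belonging to $I_2\cup I_3$, as $S'$ ranges over $\mathcal P_0\cup\mathcal P_2\cup\mathcal P_3$. By compactness, $\mu$ is attained and positive.

Take a minimizer $S'$ and any $S\in\mathcal P_1$. The matrices $S$ and $S'$ involve disjoint sets of players, and their rows have norm at most $\Lambda/\sqrt{n_0}$. Also $S+S'$ has a positive semidefinite symmetric part and a skew part of norm at most $\omega$. So $M=\beta I+S+S'$ lies in $\mathcal Q$.

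This matrix satisfies $\mu(M)\le\mu$ and $\rho(U_M(h))\ge\rho(U^{(1)}_S(h))$. Lemma 2 therefore gives

$$r_2,\,r_3\le r_1\le r:=\frac{\mu\vartheta}{1-\vartheta}.\tag{13}$$

**Step 2: slow growth bounds the gain at $s=2r$.** Let $\kappa_i(h)=\int_0^hc_i^\top e^{A_it}b_i\,dt$. Its Laplace transform is $K_i(s)/s$.

For $k=2,3$ and $v$ as in the definition of $\mathcal P_k$, consider $X_t=U^{(k)}_{t\Lambda vv^\top}(h)$. It differs from $X_0$ by $t$ times a matrix of rank at most one. Lemma 3(i) with $m=1$ and (13) yield

$$\Lambda\Big|\sum_iv_i^2\kappa_i(h)\Big|\le4e^{rh}\qquad\text{for all }h>0.\tag{14}$$

The choice $v=\mathbf e_i/\sqrt{n_0}$ shows that $K_i$ has no pole in $\mathrm{Re}\,s>r$. The function $1+\beta K_i$ has no zero there, since $G_i$ is stable, and it tends to $1$ at infinity. It is therefore positive on $(r,\infty)$, where

$$K_i-G_i=\frac{\beta K_i^2}{1+\beta K_i}\ge0.$$

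Put $\bar G_k=n_0^{-1}\sum_{i\in I_k}G_i$. Take $v=\mathbf u_k$ in (14), multiply by $2re^{-2rh}$, and integrate over $h>0$. This gives

$$\Lambda\bar G_k(2r)\le8,\qquad k=2,3.\tag{15}$$

**Step 3: comparison with the gain at $s=0$.** Consider the block of $E_{\beta I+S'}$ belonging to $I_2\cup I_3$. Divide its characteristic polynomial by the one for $S'=0$. By Sylvester's determinant identity, the quotient is

$$1+t\Lambda\bar G_k\quad\text{for }S'=t\Lambda\mathbf u_k\mathbf u_k^\top,\qquad 1+t\omega^2\bar G_2\bar G_3\quad\text{for }S'\in\mathcal P_0.$$

By the choice of $\mu$, these functions have neither zeros nor poles in $\mathrm{Re}\,s>-\mu$. So Lemma 3(ii) applies to $\Lambda\bar G_2$, $\Lambda\bar G_3$ and $\omega^2\bar G_2\bar G_3$.

For $s\in[0,2r]$ write $\theta=1+s/\mu$. Then $\theta\in[1,\Theta]$, where

$$\Theta=1+\frac{2r}{\mu}\le\frac2{1-\vartheta}.$$

Lemma 3(ii) and (15) give $0<1+\Lambda\bar G_k(s)\le9\Theta^2/\theta^2$, and hence

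$$\Lambda|\bar G_k(s)|\le9\Theta^2/\theta^2.\tag{16}$$

At $s=0$, (10) turns this into

$$\beta L\le45\beta^2\Theta^2.\tag{17}$$

Next put $Y=\omega\Theta^2/\Lambda\le\Theta^2$. By (10), Lemma 3(ii) and (16),

$$1+\frac{\omega^2}{\beta^2}\le\theta^2\big(1+\omega^2\bar G_2(s)\bar G_3(s)\big)\le\theta^2+\frac{81Y^2}{\theta^2}.$$

Choosing $\theta^2=\max\{1,Y\}$ gives $\omega^2/\beta^2\le82Y$. It follows that

$$\chi L\le2050\beta^2\Theta^2,\tag{18}$$

which is trivial when $\chi=0$.

Now (17) gives $(1-\vartheta)^2\le180\beta/L$, and the sum of (17) and (18) gives $(1-\vartheta)^2\le8380\,\delta^2$. Since $180<14^2$ and $8380<92^2$, the theorem follows. ∎

A defeated ratio is not safe, so Theorems 1 and 2 give the main conclusion.

**Corollary 2.** *For $N\ge3$, $\alpha\ge2\beta$, $0\le\chi\le L$ and every strongly connected digraph,*

$$\frac1{700}\,\frac{\beta}{\sqrt{L(\beta+\chi)}}\le1-\vartheta^*_\chi\le92\,\frac{\beta}{\sqrt{L(\beta+\chi)}}.$$

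*For potential games and for general games, respectively,*

$$\frac13\sqrt{\frac\beta L}\le1-\vartheta_0^*\le14\sqrt{\frac\beta L},\qquad\frac{\beta}{\beta+2L}\le1-\vartheta_L^*\le\frac{92\beta}L.$$

### 3.4 Players Who Use Their True Own Actions

In (3), as in [1], even the player's own action enters its gradient through an estimate. Suppose instead that $y_{ii}$ is replaced by $x_i$ in the argument of $F_i$. Each player then keeps a working local feedback loop during silence. For general games, this does not change the order of the answer.

**Theorem 3.** *With this modification, Theorem 1 remains valid. If Assumption 1 holds, $N\ge4$ and $\chi>0$, then every ratio with $1-\vartheta>33\beta/\chi$ is defeated for every gradient-driven strategy. In particular, for $\chi=L$ the optimal silent fraction lies between $\beta/(\beta+2L)$ and $33\beta/L$.*

*Proof.* The bound $|\Delta|\le L_\eta d$ still holds, which gives the first claim.

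Let $D_M$ be the diagonal part of $M$. Lemma 2 remains valid when $A$ is replaced by $A-BD_MC$ in the definition of $\Phi$. In its proof, $M\circ P(\tau)$ becomes $(M-D_M)\circ P(\tau)$. This has the same derivative at $\tau=0$, because $a_{ii}=0$.

Suppose that $\vartheta$ is not defeated. Take four disjoint groups of size $n_0=\lfloor N/4\rfloor\ge N/7$, and put $\omega=\chi/4$. For each pair $(k,l)\in\{(1,2),(3,4)\}$, consider

$$S_t=\sqrt t\,\omega(\mathbf u_k\mathbf u_l^\top-\mathbf u_l\mathbf u_k^\top),\qquad0\le t\le1.$$

Adding one such matrix for each pair to $\beta I$ gives a matrix in $\mathcal Q$, since $\beta^2+\omega^2/n_0\le\alpha^2$.

Let $U_t(h)$ be the block of $U_{\beta I+S_t}(h)$ belonging to the pair, and put $X_t=U_t(h')U_t(h)$. Number the pairs so that $(1,2)$ has the larger value of $\sup_{t,h,h'}(h+h')^{-1}\log\rho(X_t)$. Let $\mu$ be the least decay rate, over $t$, of the block of $E_{\beta I+S_t}$ belonging to $(3,4)$. As in (13), the pair $(3,4)$ satisfies

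$$\rho(X_t)\le e^{r(h+h')},\qquad r=\frac{\mu\vartheta}{1-\vartheta}.$$

We have

$$\det(I-wX_t)=\det\begin{pmatrix}I&wU_t(h')\\U_t(h)&I\end{pmatrix}.$$

The block matrix is affine in $\sqrt t$, with a coefficient of rank at most four. Its determinant is even in $\sqrt t$, as one sees by changing the sign of the states in $I_4$. So it is a polynomial in $t$ of degree at most two.

Let $\bar\kappa_k$ be the step response of $\bar G_k$. Computing the traces and applying Lemma 3(i) gives

$$|\mathrm{tr}X_1-\mathrm{tr}X_0|=\omega^2\big|\bar\kappa_3(h)\bar\kappa_4(h')+\bar\kappa_4(h)\bar\kappa_3(h')\big|\le8e^{r(h+h')}.$$

Multiply by $4r^2e^{-2r(h+h')}$ and integrate over $h,h'>0$. The result is $\omega^2|\bar G_3(2r)\bar G_4(2r)|\le16$. Lemma 3(ii) applies to $\omega^2\bar G_3\bar G_4$ as before, and with (10) it yields

$$\frac{\omega^2}{\beta^2}\le17\Big(1+\frac{2r}\mu\Big)^2\le\frac{68}{(1-\vartheta)^2}.$$

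Hence $1-\vartheta\le33\beta/\chi$. ∎

## 4 Numerical Example

Consider the electrical energy consumption game of [1], extended to $N$ players:

$$f_i(x)=-(x_i-x_i^q)^2-x_i\Big(0.1\sum_jx_j+5\Big).$$

After a translation, $F(x)=Mx$ with $M=2.1I+0.1\,\mathbf 1\mathbf 1^\top$. Thus $\chi=0$, $\beta=2.1$ and $\alpha^2=4.84+0.01(N-1)$. The largest eigenvalue of $M$ is $\lambda=2.1+0.1N$.

Apply Lemma 2 to (4a) with $h=4/\lambda$. It shows that an arbitrarily small perturbation of this game within $\mathcal F_0$ defeats every ratio with

$$1-\vartheta>\frac{\beta}{\beta+\frac14\lambda\log3}.$$

Table 1 compares this value with Theorem 1. The entries are evaluations of the proved bounds, and they hold on every strongly connected digraph.

**Table 1.** Silent fractions $1-\vartheta$ at small gain.

| $N$ | Gradient play (4a) is safe up to | Gradient play (4a) is defeated from | Momentum (4b) is safe up to |
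|---|---|---|---|
| $10^4$ | 0.10% | 0.76% | 1.50% |
| $10^5$ | 0.010% | 0.077% | 0.48% |
| $10^6$ | 0.0010% | 0.0077% | 0.15% |

## 5 Conclusions

For smooth, time-invariant, gradient-driven strategies that use the estimator of [1] at small gain, the largest tolerable silent fraction is of order $\beta/\sqrt{L(\beta+\chi)}$ on every strongly connected digraph. Within this class, an ACR close to one is unavoidable for ill-conditioned classes of games. Higher-order dynamics improves on gradient play by more than a constant factor only when $\chi/L$ is small.

The constants have not been optimized. Their sharp values remain open, as do the corresponding questions for gains that are not small and for strategies tuned to an individual game.

## References

[1] Y. Zhai, R. Yuan, H. Su. Nash equilibrium seeking in networked games with intermittent communication. arXiv:2310.02538 (2023).

[2] M. Ye, G. Hu. Distributed Nash equilibrium seeking by a consensus based approach. IEEE Trans. Autom. Control 62, 4811–4818 (2017).

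[3] Z. Feng, G. Hu. Attack-resilient distributed algorithms for exponential Nash equilibrium seeking. arXiv:2009.10666 (2020).

[4] X.-F. Wang, X.-M. Sun, M. Ye, K.-Z. Liu. Robust distributed Nash equilibrium seeking for games under attacks and communication delays. IEEE Trans. Autom. Control 67, 4892–4899 (2022).

[5] X. He, J. Huang. Distributed Nash equilibrium seeking with dynamics subject to disturbance of unknown frequencies over jointly strongly connected switching networks. IEEE Trans. Autom. Control 69, 606–613 (2024).

[6] L. Liu, M. Lu, S. Wang, F. Deng, J. Chen. Robust distributed Nash equilibrium seeking subject to communication constraints. IEEE Trans. Autom. Control 70, 1941–1948 (2025).

[7] S. Feng, M. Ye, L. Xie, S. Xu. Quantized distributed Nash equilibrium seeking under DoS attacks: a quantized consensus based approach. Preprint (2023).

[8] S. Toonsi, J. S. Shamma. Higher-order uncoupled dynamics do not lead to Nash equilibrium – except when they do. Adv. Neural Inf. Process. Syst. 36, 30267–30285 (2023).

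[9] H. Abdelraouf, V. Gupta, J. S. Shamma. Stabilization limits of payoff-based higher-order replicator dynamics. arXiv:2608.15308 (2026).

[10] A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. Int. J. Control 32, 1–16 (1980).

[11] V. Ugrinovskii, I. R. Petersen, I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. arXiv:2305.06593 (2023).

[12] W. Wu, J. Chen, M. R. Jovanović, T. T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882 (2024).

[13] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. arXiv:2001.00602 (2020).

[14] M. Muehlebach, M. I. Jordan. Continuous-time lower bounds for gradient-based algorithms. arXiv:2002.03546 (2020).

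[15] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. 4(5), 1–17 (1964).

[16] A. C. Wilson, B. Recht, M. I. Jordan. A Lyapunov analysis of accelerated methods in optimization. J. Mach. Learn. Res. 22 (2021).

[17] M. V. Solodov, B. F. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. 7, 323–345 (1999).

[18] Y. Wang, J. Li. Improved algorithms for convex-concave minimax optimization. Adv. Neural Inf. Process. Syst. 33 (2020).

[19] L. Elsner. The generalized spectral-radius theorem: an analytic-geometric proof. Linear Algebra Appl. 220, 151–159 (1995).
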